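# Fast Sign Perturbations for Zeroth-Order Fine-Tuning: Exact k-Wise Independence in O(n^1.093) Additions for Fixed k, and a 3/2 Barrier without Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer FZOO perturbs weights by random signs because signs can be applied by additions alone. For an $n\times n$ layer, however, independent signs need $\Theta(n^2/\log n)$ additions per activation vector. Rank-one signs need only $n-1$, but they are only 3-wise independent. How much independence can a cheap sign perturbation have?

For every fixed $k$ and $\delta>0$, we prove that there is a random $\pm1$ matrix with **exactly** $k$-wise independent entries that can be applied, up to a common scale factor, with $O(n^{(\omega+2)/4+\delta})$ additions and subtractions. Here $\omega$ is the exponent of matrix multiplication, so the cost is $O(n^{1.093})$, and it is almost linear if $\omega=2$.

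We also determine the limit of cancellation-free circuits, which include table look-up and the fast Walsh–Hadamard transform: their optimal exponent tends to $3/2$ as $k$ grows. For $4\le k\le7$ the optimal cost is $\Theta(n\log n)$ in both models. The results for general $k$ are asymptotic and assume exact arithmetic.

## 1 Introduction

Zeroth-order methods fine-tune a model from forward passes at randomly perturbed weights [2]. FZOO, due to Dang et al. [1], runs $N$ such passes together. It splits a perturbed layer into $Wx+\epsilon Ux$, so that all passes share the weights $W$, and chooses Rademacher signs for $U$, so that $Ux$ needs only additions.

The number of additions matters. The formula displayed in [1, Section 3.3], $\epsilon(u\odot x)$, applies a diagonal matrix, whereas the update and the analysis use an independent sign for every weight. Applying that dense matrix costs almost as much as the layer itself. Rank-one signs $U=ab^\top$ are cheap, but they can change the loss variance that sets FZOO's step size. For the loss $\frac12\|Wx\|^2$ at $W=0$, they multiply this variance by exactly $n$.

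A $k$-wise independent matrix preserves the expectation of every polynomial of degree at most $k$ in the perturbation. **Does higher independence force the cost back towards $n^2$?** For fixed $k$ it does not, and the achievable exponent depends on whether intermediate sums may cancel.

| Independence | General addition circuits | Cancellation-free circuits |
|---|---|---|
| $k\le3$ (known) | $\Theta(n)$ | $\Theta(n)$ |
| $4\le k\le7$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| any fixed $k$ | $O(n^{(\omega+2)/4+\delta})$ | between $n^{3/2-O(k^{-1/3})}$ and $O(n^{3/2+\delta})$ |
| full (known) | $\Theta(n^2/\log n)$ | $\Theta(n^2/\log n)$ |

*Table 1: Additions per activation vector for an $n\times n$ sign perturbation.*

This paper makes four contributions.

1. **A construction with exponent below 1.093 for every fixed $k$** (Theorem 3.2). The best exponent we can derive from published constructions is $2-1/\lfloor k/2\rfloor$, which tends to 2.
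2. **A repair theorem** (Theorem 3.4). Under a decay condition on its biases, a random sign matrix can be turned into an exactly $k$-wise independent one by negating a bounded number of rectangles, mixing, and shuffling.
3. **A lower bound for cancellation-free circuits** (Theorem 3.8). A second construction matches its exponent as $k\to\infty$.
4. **An explicit 7-wise independent perturbation** that costs one Walsh–Hadamard transform, which is optimal up to a constant factor (Proposition 3.6).

## 2 Related Works

**Structured perturbations.** Flipout [3] multiplies a shared dense perturbation entrywise by rank-one signs. EGGROLL [4] uses rank-$r$ perturbations, whose updates approach the Gaussian ones at rate $O(1/r)$. Low rank cannot give exact independence beyond $k=3$: Appendix D shows that a 4-wise independent matrix has rank $\Omega(n)$ with probability at least $1/2$.

**Limited independence and fast matrices.** Any sign matrix can be applied with $O(n^2/\log n)$ additions, and counting shows this is optimal for most matrices [5, 6]. For fixed $k$, one can draw the columns of a strip with $n^{1/\lfloor k/2\rfloor}$ rows from a dual BCH code [7] and apply the strip by a Walsh–Hadamard transform, as Ailon and Liberty do [8]. This gives $O(n^{2-1/\lfloor k/2\rfloor}\log n)$ additions.

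Alon and Nussboim [9] study the combinatorics of $k$-wise independent graphs, and Brehm, Ishai and Resch [10] give fast $k$-wise independent hash functions. Mao [11] constructs exactly $k$-wise independent graphs with hidden structure over $\mathbb F_2$. Trapdoored matrices [12] give computational indistinguishability under hardness assumptions. Our question concerns real multiplication by an exact sign matrix, with no assumptions.

**Tools.** Cancellation-free circuits are studied in [13]. Our charging argument follows the rectangle method of Nechiporuk and Pippenger (see [5]), and the $\Omega(n\log n)$ bound applies the determinant method of Morgenstern and Chazelle [14, 15].

The Hermite structure of signed subgraph counts is classical [16]; see also [18]. Janson and Spencer [17] adjust random graphs to obtain prescribed counts, and our convexity step is standard for designs [19]. The colouring in Section 3.2 comes from Higman's groups $A(m,\theta)$ [20]. Its multiplication algorithm uses the known reduction from Clifford-type convolution to matrix multiplication [21].

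## 3 Methods

Section 3.1 fixes the model. Sections 3.2 and 3.3 give the constructions and their cost, Section 3.4 relates them to FZOO, and Section 3.5 states the lower bounds. Proofs are in the appendices.

### 3.1 Preliminaries

A random matrix $U\in\{\pm1\}^{n\times n}$ is *$k$-wise independent* if any $k$ of its entries are independent uniform signs.

**Definition 3.1 (Addition circuits).** A circuit has inputs $x_1,\dots,x_n$ and gates that compute $\pm y\pm y'$ from earlier values. Each output is plus or minus an input or a gate. The circuit *applies* $U$ if it outputs $D\cdot Ux$ for some positive integer $D$. The factor $D$ is absorbed into the radius $\epsilon$.

The *support* of a value is the set of inputs that have a path to it. A circuit is *cancellation-free* if the two operands of every gate have disjoint supports. In that case $D=1$.

Let $\mathsf A_k(n)$ be the least $s$ such that, for some $k$-wise independent $U$, every outcome of $U$ can be applied with at most $s$ gates. Define $\mathsf A^{\rm cf}_k(n)$ in the same way for cancellation-free circuits.

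**Graphs.** We view a set $S$ of entries as a bipartite graph on rows and columns, without isolated vertices. It has $v(S)$ vertices, $c(S)$ components and rank $\operatorname{rk}S=v(S)-c(S)$. It is *even* if all its degrees are even. Write $X^S=\prod_{e\in S}X_e$.

To *shuffle* a matrix is to apply independent uniform signed permutations to its rows and columns. Shuffling needs no gates. A *rectangle* is the product of a set of rows and a set of columns.

### 3.2 Fast k-Wise Independent Sign Matrices

**Theorem 3.2.** For every fixed $k$ and $\delta>0$,
$$\mathsf A_k(n)=O\big(n^{(\omega+2)/4+\delta}\big),\qquad \mathsf A_k^{\rm cf}(n)=O\big(n^{3/2+\delta}\big).$$

Since $\omega<2.372$ [22], we obtain $\mathsf A_k(n)=O(n^{1.093})$. Schoolbook matrix multiplication in the same construction gives the exponent $5/4+\delta$.

We start from two base matrices that are only approximately independent. Let $q=2^m$.

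**Twisted convolution.** Assume $q^2\ge n$. Give the rows distinct random labels $(a_i,b_i)\in\mathbb F_q^2$, and independently give the columns distinct random labels $(a_j,b_j)$. For a uniformly random $f:\mathbb F_q^2\to\{\pm1\}$, put
$$X_{ij}=f\big(a_i+a_j,\ \ b_i+b_j+a_i^2(a_i+a_j)\big).\tag{1}$$

**Hadamard blocks.** Assign each row $i$ a group $I(i)\in[q]$ and each column $j$ a group $J(j)\in[q]$. Draw vectors $\alpha_{iJ},\beta_{jI}\in\mathbb F_2^m$ for all $i,j,I,J$. All choices are independent and uniform. Put
$$X_{ij}=(-1)^{\alpha_{i,J(j)}\cdot\beta_{j,I(i)}}.\tag{2}$$

**Proposition 3.3.** Both (1) and (2) satisfy $|\mathbb EX^S|=O(q^{-\operatorname{rk}S})$, with a constant depending only on $|S|$.

The cubic term in (1) is needed. Without it, a 6-cycle has bias of order at least $q^{-4}$, although its rank is 5.

**Theorem 3.4 (Repair).** Fix $k$ and $0<\delta<1/2$. There is a $K$ with the following property. Suppose that random $n\times n$ sign matrices $X$ satisfy
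$$|\mathbb EX^S|=O\big(n^{-(1/2+\delta)\operatorname{rk}S}\big)\quad\text{for all even }S\text{ with }|S|\le K.\tag{3}$$
Then for all large $n$ there are an outcome $X_0$ of $X$, matrices $X_1,\dots,X_M$, and probabilities $w_1,\dots,w_M$ such that:

- $M$ depends only on $k$;
- each $X_a$ is obtained from $X_0$ by negating $O(1/\delta)$ rectangles in succession;
- Algorithm 1 outputs an exactly $k$-wise independent matrix.

> **Algorithm 1: Sampling one perturbation**
>
> **Require:** the fixed list $(X_a,w_a)_{a\le M}$, shared by all probes and steps.
> 1. Draw $a$ with probability $w_a$.
> 2. Draw independent uniform signed permutation matrices $P,P'$.
> 3. Return $U=PX_aP'$, to be applied as $x\mapsto P(X_a(P'x))$.

### 3.3 Efficient Implementation

**Proposition 3.5.** For fixed $\delta>0$, every matrix (1) can be applied with $O(q^{1+\omega/2+\delta})$ gates. Every matrix (2) has a cancellation-free circuit with at most $2nq+q^3\log_2q$ gates.

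Small $k$ needs no repair. Let $H_r$ be the $r\times r$ Walsh–Hadamard sign matrix and $J_d$ the $d\times d$ all-ones matrix.

**Proposition 3.6.** Let $n\ge4$ be a power of two. Choose $d=1,2,4$ with respective probabilities
$$\frac{n^2+2}{3n^2},\qquad\frac{(n-1)(n+2)}{2n^2},\qquad\frac{(n-1)(n-2)}{6n^2}.$$
Then a shuffle of $H_{n/d}\otimes J_d$ is 7-wise independent and has a cancellation-free circuit with at most $n\log_2n$ gates.

Other values of $n$ are handled by taking a submatrix.

### 3.4 Moment Equivalence to Rademacher Probes

FZOO evaluates $l_0=L(\theta)$ and $l_i=L(\theta+\epsilon u_i)$ for $N\ge2$ independent probes. It forms
$$g=\frac1{\epsilon N}\sum_{i=1}^N(l_i-l_0)u_i$$
and the sample variance $\sigma^2$ of $l_1,\dots,l_N$. Drawing independent $k$-wise independent matrices for the layers, and independent signs for any other parameters, makes each probe $k$-wise independent.

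**Proposition 3.7.** Let $\Pi$ be a product of $p\le k/2$ factors, each equal to $\sigma^2/\epsilon^2$ or to a coordinate of $g$. Replace the Rademacher probes by independent copies of a $k$-wise independent probe.

1. If $L$ is $C^\infty$ near $\theta$, then $\mathbb E\Pi$ changes by $O(\epsilon^{k-2p+1})$ as $\epsilon\to0$, with the loss and dimension fixed.
2. If $L$ is a polynomial of degree at most $k/(2p)$, then $\mathbb E\Pi$ does not change.

This statement concerns joint moments. It does not say that $g/\sigma$ has the same law.

### 3.5 Lower Bound Analysis

**Theorem 3.8.** Let $U$ be any $k$-wise independent $n\times n$ sign matrix, with $n\ge2$. Each statement below holds with probability at least $1/2$.

1. If $k\ge4$, every circuit applying $U$ has $\Omega(n\log n)$ gates.
2. If $t\ge2$ is even and $k\ge t^3$, every cancellation-free circuit applying $U$ has at least $n^{3/2-2/t}/(8t^2)$ gates.

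**Remark 3.9.** For large fixed $k$, cancellation therefore saves a polynomial factor. The constant $1/2$ in (3) is also optimal. If Theorem 3.4 held with an exponent $\beta<1/2$ in place of $1/2+\delta$ and a bounded number of rectangles, then (2) with $q\approx n^\beta$ would give $\mathsf A_k^{\rm cf}(n)=O(n^{1+\beta})$ for every $k$. This contradicts part 2.

## 4 Conclusion

Sign perturbations can match independent Rademacher signs to any fixed order using $O(n^{1.093})$ additions per activation vector. Without cancellation, the limiting exponent is exactly $3/2$. For general circuits and $k\ge8$ a gap remains, but a lower bound $n^{1+c}$ with $c>0$ for any fixed $k$ would prove $\omega\ge2+4c$.

We do not analyse rounding error or the time needed to find the list in Algorithm 1, and we report no experiments. The savings concern the forward pass, since the weight update still touches all $n^2$ weights.

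## A Properties of the Base Matrices

We use two standard facts [23, Chapters 8 and 15].

- **Bézout's inequality.** Over any field, $s$ polynomials of degree at most 3 in $s$ variables have at most $3^s$ common zeros at which the Jacobian is invertible.
- **Matrix multiplication.** For each $\delta>0$ there is a $d_0\ge2$ and a bilinear algorithm over $\mathbb Q$ that multiplies $d_0\times d_0$ matrices with at most $d_0^{\omega+\delta}$ products.

### A.1 Proof of Proposition 3.3

Write $v=v(S)$ and $c=c(S)$.

**Twisted convolution.** Call the argument of $f$ in (1) the *colour* of the edge $ij$. A colour and the label of one endpoint determine the label of the other. Hence distinct edges of the same colour share no vertex.

The average of $X^S$ over $f$ is 1 if the edges of $S$ split into pairs of equal colour, and 0 otherwise. Each labelling of the $v$ vertices has probability $O(q^{-2v})$. It therefore suffices to fix a partition of $S$ into vertex-disjoint pairs of edges and show that $O(q^{v+c})$ labellings make every pair monochromatic.

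For a pair $P=\{ij,i'j'\}$, put $E_P(y)=y_i+y_j+y_{i'}+y_{j'}$. In characteristic two, equality of the colours means
$$E_P(a)=0,\qquad E_P(b)=(a_i+a_{i'})^2(a_i+a_j).\tag{4}$$
Call $P$ *flat* if $a_i=a_{i'}$. A flat pair also has $a_j=a_{j'}$ and $E_P(b)=0$. There are $O(1)$ possible sets of flat pairs, so fix one.

Form a graph $S'$ on the same vertices by replacing the two edges of each flat pair with the *links* $ii'$ and $jj'$. Let $c'$ be its number of components.

*There are at most $q^{v-c'+c}$ choices of $b$.* Contract each component of $S'$ to a node. Each flat pair becomes an arc between the node containing $i,i'$ and the node containing $j,j'$. This multigraph has at most $c$ components, so it contains a forest with at least $c'-c$ arcs.

The forms $E_P$ of these arcs are linearly independent. Indeed, any nonempty set of them has a leaf node, and the two variables that its arc contributes in that node occur in no other form of the set. Thus $b$ satisfies at least $c'-c$ independent linear equations.

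*Given $b$, there are at most $3^vq^{c'}$ choices of $a$.* Take a rooted spanning forest of $S'$, and choose $a$ at its $c'$ roots. Each forest edge supplies an equation in the remaining $v-c'$ unknowns:

- a link $ww'$ gives $a_w+a_{w'}=0$;
- an edge $ij$ of a non-flat pair gives the second equation in (4), which is valid for either edge of the pair.

Squares have zero derivative in characteristic two. The differential of the second type of equation is therefore
$$(a_i+a_{i'})^2\,(da_i+da_j),$$
and its scalar factor is nonzero. So the Jacobian is the incidence matrix of the forest, with the root columns removed and the rows multiplied by nonzero scalars. It is invertible, and Bézout's inequality applies.

Multiplying the two counts gives $3^vq^{v+c}$.

**Hadamard blocks.** Condition on the groups, so that the blocks are independent. For a matrix $B$ over $\mathbb F_2$ and uniform vectors $y,y'$, we have $\mathbb E(-1)^{y^\top By'}=2^{-\operatorname{rank}B}$. A block therefore contributes $q^{-\operatorname{rank}B}$, where $B$ is the indicator matrix of the part of $S$ in that block. This rank is at least the number of components of that part. The conditional bias thus lies in $[0,q^{-t}]$, where $t$ is the total number of components over all blocks.

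Now fix one of the $O(1)$ partitions of $S$ into $t$ connected subgraphs. Within each component of $S$, order the subgraphs so that each after the first meets an earlier one. There are $q^2$ possible blocks for the first, and at most $q$ for each later one. The probability that each subgraph lies in a single block is at most $q^{t+c-v}$. Summing over partitions gives $O(q^{c-v})$. ∎

### A.2 Proof of Proposition 3.5

**Hadamard blocks.** In each block, add the inputs that have the same vector $\beta_{jI}$, and apply a Walsh–Hadamard transform of length $q$. Each row then adds one transform entry from each of its blocks. The three stages cost at most $nq$, $q^3\log_2q$ and $nq$ gates, and they are cancellation-free.

**Twisted convolution.** Index the input by labels, padding with zeros. Expand $f(s,t)=\sum_\chi f_\chi(s)\chi(t)$ in the $q$ additive characters of $\mathbb F_q$, and put $x_\chi(a')=\sum_{b'}\chi(b')x(a',b')$. Then
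$$(Xx)(a,b)=\sum_\chi\chi(b+a^3)\sum_{a'}f_\chi(a+a')\,\chi(a^2a')\,x_\chi(a').$$
The outer transforms cost $O(q^2\log q)$. Squaring is $\mathbb F_2$-linear, so each of the $q$ inner maps has the form
$$y\mapsto\Big(\sum_{w\in\mathbb F_2^m}G(u+w)(-1)^{\phi(u,w)}y(w)\Big)_u\tag{5}$$
with $\phi$ bilinear.

By the normal form for alternating forms, there are coordinates $u=(u_0,u_1,u_2)$ in which
$$\phi(u,w)+\phi(w,u)=u_1\cdot w_2+u_2\cdot w_1.$$
Then $\phi(u,w)+u_1\cdot w_2$ is symmetric. Let $\Psi$ be its $0/1$ matrix, and put $\mu(u)=\mathrm i^{\,u^\top\Psi u}$, with the exponent computed over the integers. This depends only on $u$ modulo 2, and
$$\mu(u+w)=\mu(u)\mu(w)(-1)^{u^\top\Psi w}.$$
After multiplying $G$, the inputs and the outputs by fourth roots of unity, we may assume $\phi(u,w)=u_1\cdot w_2$.

Write
$$G(w)=\sum_{r,s}\hat G(r,s,w_2)(-1)^{r\cdot w_0+s\cdot w_1},\qquad \hat y(r,s,w_2)=\sum_{w_0,w_1}(-1)^{r\cdot w_0+s\cdot w_1}y(w).$$
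Substituting $t=s+w_2$ turns entry $u$ of (5) into
$$\sum_{r,t}(-1)^{r\cdot u_0+t\cdot u_1}(A_rB_r)_{u_2+t,\,t},$$
where
$$(A_r)_{p,s}=\hat G(r,s,p+s),\qquad (B_r)_{s,t}=\hat y(r,s,s+t).$$
With $d=2^{\dim u_1}\le\sqrt q$, this consists of Walsh–Hadamard transforms and $q/d^2$ products of $d\times d$ matrices. Recursive use of the fixed bilinear algorithm takes $O(q^{(\omega+\delta)/2}\log q)$ operations for each $\chi$.

It remains to remove multiplications. The matrices $A_r$ do not depend on the input, so every multiplication is by a constant. Store complex values as pairs of reals. Omit the normalizations of the Fourier coefficients, and clear denominators in the bilinear algorithm, so that it computes $D_0$ times the product for a fixed integer $D_0\ge1$.

Each branch $\chi$ is now scaled by some $2^\alpha D_0^\beta$ with $\alpha,\beta=O(\log q)$. Multiply the branches up to a common scale $D$ of the same form. The recursion has depth $O(\log q)$, so all constants are integers with $O(\log q)$ bits. Multiplication by such an integer takes $O(\log q)$ additions. The total is $O(q^{1+(\omega+\delta)/2}\log^2q)$, which is within the stated bound. ∎

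## B Detailed Analysis of the Repair

### B.1 Properties of signed subgraph counts

A *shape* is an orbit of graphs under row and column permutations. For an even shape $H$, put
$$Z_H(X)=n^{-v(H)/2}\sum_{S\in H}X^S,\qquad Z_\emptyset=1.$$
The shape has $(s_H+O(1/n))n^{v(H)}$ members, where $s_H>0$ is a constant. Let $\mathcal F_K$ be the set of nonempty connected even shapes with at most $K$ edges. All graphs below have bounded size, and implicit constants may depend on that bound.

**Lemma B.1.** A shuffle of a random sign matrix $X$ is $k$-wise independent if $\mathbb EZ_H(X)=0$ for every nonempty even shape $H$ with at most $k$ edges.

*Proof.* For the shuffle $U$, we need $\mathbb EU^S=0$ whenever $1\le|S|\le k$. If $S$ has a vertex of odd degree, the random sign of that vertex gives this. Otherwise $\mathbb EU^S$ is a multiple of $\mathbb EZ_H(X)$, where $H$ is the shape of $S$. ∎

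A *pattern* $\pi$ is an orbit of tuples $(S_1,\dots,S_j)$ of even graphs. It is *connected* if every $S_a$ and their union are nonempty and connected. Define
$$\Sigma_\pi(X)=n^{-\sum_av(S_a)/2}\sum_{(S_1,\dots,S_j)\in\pi}X^{S_1}\cdots X^{S_j}.$$

**Lemma B.2.** Let $H$ be the shape of $S_1\triangle\cdots\triangle S_j$, and put
$$\Delta=\sum_av(S_a)+v(H)-2v\Big(\bigcup_aS_a\Big).$$
Then $\Sigma_\pi=O(n^{-\Delta/2})\,Z_H$, with a coefficient that does not depend on $X$. If $\pi$ is connected, then $\Delta\ge j+c(H)-2$.

*Proof.* Let $w=v(\bigcup_a S_a)$. By symmetry, every member of $H$ is the symmetric difference of the same number of tuples in $\pi$. This number is $O(n^{w-v(H)})$, which proves the first claim.

For the second, consider the graphs $S_a$ together with the components of their symmetric difference. Every edge of the union lies in at least two of these graphs. A spanning tree of the union has at most $v(T)-1$ edges in any such graph $T$. Hence
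$$2(w-1)\le\sum_a(v(S_a)-1)+v(H)-c(H).\qquad∎$$

For a connected shape $F$, define polynomials by $h_{F,-1}=0$, $h_{F,0}=1$ and
$$(r+1)h_{F,r+1}(t)=t\,h_{F,r}(t)-s_Fh_{F,r-1}(t).$$
These are the Hermite polynomials for $\mathcal N(0,s_F)$, up to scaling. If $H$ has $r_F$ components of shape $F$, put $h_H(z)=\prod_Fh_{F,r_F}(z_F)$.

**Lemma B.3.** Let $H$ be an even shape with at most $K$ edges.

1. If $1\le\Lambda\le\sqrt n$ and $|Z_F(X)|\le\Lambda$ for all $F\in\mathcal F_K$, then $|Z_H(X)|=O(\Lambda^{c(H)})$.
2. If $Z_F(X)\to z_F$ for all $F\in\mathcal F_K$ as $n\to\infty$, then $Z_H(X)\to h_H(z)$.

*Proof.* Induct on the number of vertices. Write $H=H_0+F$ as a disjoint union with $F$ connected, and let $H_0$ have $r$ components of shape $F$. Expand $Z_FZ_{H_0}$ over pairs $(S,S')$. There are three cases.

- Vertex-disjoint pairs contribute $(r+1)Z_H$.
- Pairs in which $S$ is a component of $S'$ contribute $(s_F+O(1/n))Z_{H_0-F}$. This term is absent if $r=0$.
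- In any other pair, $S$ meets $j\ge1$ components of $S'$. Its symmetric difference with them has $c'$ components, and $j+c'\ge2$. Untouched components contribute zero to $\Delta$. By Lemma B.2, the pattern contributes $O(n^{-(j+c'-1)/2})Z_{H'}$, where $c(H')=c(H_0)-j+c'$.

Each $H'$ has fewer vertices than $H$ and no more edges. Solving for $Z_H$ proves part 1, because $\Lambda\le\sqrt n$. In part 2, the terms of the third case vanish in the limit, leaving the Hermite recurrence. ∎

### B.2 Steering with one rectangle

**Lemma B.4.** Fix $K$ and $0<\delta<1/2$. There is a $K'\ge K$ such that the following holds for large $n$. Suppose that
$$1\le\Lambda\le n^{1/2-\delta},\qquad |Z_F(X)|\le\Lambda\ \ (F\in\mathcal F_{K'}),\qquad |z_F|\le\Lambda\ \ (F\in\mathcal F_K).$$
Then negating one rectangle of $X$ gives a matrix $X'$ with
$$|Z_F(X')-z_F|\le\Lambda n^{-\delta/5}\qquad(F\in\mathcal F_K).$$

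*Proof.* Put $\tau=\Lambda/\sqrt n\le n^{-\delta}$ and $\rho=n^{-\delta/2}$. Consider a connected pattern of $j$ graphs with at most $K'$ edges in total, whose symmetric difference has $c$ components. Lemmas B.2 and B.3 give
$$|\Sigma_\pi(X)|=O(n^{1-j/2}\tau^c).\tag{6}$$

**The random rectangle.** Let $R$ be a uniformly random set of columns. Let $\operatorname{odd}(S)$ be the set of rows that have an odd number of $S$-edges into $R$. Negating $Q\times R$ multiplies $X^S$ by $(-1)^{|Q\cap\operatorname{odd}(S)|}$.

For $F\in\mathcal F_K$, let $\nu_F$ be its number of rows. Define
$$Y_{F,i}=n^{-v(F)/2}\sum_{S\in F:\ i\in\operatorname{odd}(S)}X^S,\qquad \lambda_F=\frac{Z_F(X)-z_F}{\nu_Fs_F},\qquad p_i=\rho+\sum_{F\in\mathcal F_K}\lambda_FY_{F,i}.$$
Note that $\lambda_F=O(\Lambda)$. Call $R$ *good* if all $p_i$ lie in $[0,1]$. For good $R$, put each row $i$ into $Q$ independently with probability $p_i$.

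**Almost every $R$ is good.** Let $h\ge K+1$ be an integer to be chosen below, and set $K'=2hK$. The quantity $\mathbb E_R\sum_iY_{F,i}^{2h}$ is a combination, with bounded coefficients, of sums $\Sigma_\pi$ over patterns of $2h$ graphs that share a row. By (6), it is $O(n^{1-h})$.

Markov's inequality shows that, outside an event of probability $O(n^{1-h\delta/2})$, all $|Y_{F,i}|$ are at most $n^{-1/2+\delta/4}$. In that case $|p_i-\rho|=O(n^{-3\delta/4})$, so $R$ is good.

For good $R$, the first two conditional moments of $Z_F(X')$ are
$$A_F(R)=n^{-v(F)/2}\sum_{S\in F}X^S\prod_{i\in\operatorname{odd}(S)}(1-2p_i),$$
$$B_F(R)=n^{-v(F)}\sum_{S,S'\in F}X^SX^{S'}\prod_{i\in\operatorname{odd}(S)\triangle\operatorname{odd}(S')}(1-2p_i).$$
Use these formulas as definitions for every $R$. Both are bounded in absolute value by a power of $n$ that depends only on $K$. Choose $h$ so large that bad sets contribute $O(n^{-2})$ to $\mathbb E_R(|A_F|+|B_F|+1)$.

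**The mean.** Expand each factor $1-2p_i$ in $A_F$. A term containing $j$ factors $Y$ is a sum over *families* $(S,S_1,\dots,S_j)$ in which every $S_a$ shares a row with $S$. Average over the orderings of the $S_a$ and over $R$. The coefficient of a family then depends only on its pattern and is $O(\Lambda^j)$. By (6), the pattern contributes
$$O\big(\Lambda^jn^{1-(j+1)/2}\tau^c\big)=O(\Lambda\tau^{j-1+c}).$$
This is $O(\Lambda\tau)$ except in two cases.

- If $j=0$, the contribution is $(1+O(\rho))Z_F(X)$.
- If $j=1$ and $c=0$, then $S_1=S$. Since $\mathbb E|\operatorname{odd}(S)|=\nu_F/2$, the contribution is $-(1+O(\rho))\lambda_F\nu_Fs_F$.

The choice of $\lambda_F$ gives
$$\mathbb E_RA_F=z_F+O(\Lambda\rho).\tag{7}$$

**The variance.** Expand $\mathbb E_RB_F$ and $(\mathbb E_RA_F)^2$ in the same way. In $B_F$, assign a factor $1-2p_i$ to $S$ if $i\in\operatorname{odd}(S)$, and to $S'$ otherwise. Both expressions become sums over two families, one based at $S$ and one at $S'$.

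If the families are vertex-disjoint, their coefficients in the two expressions agree. This is because $\operatorname{odd}(S)$ and $\operatorname{odd}(S')$ are disjoint, and the families depend on $R$ through disjoint sets of columns. These terms cancel.

Every remaining pattern is connected. If it contains $j$ graphs besides $S$ and $S'$, then by (6) it contributes
$$O(\Lambda^jn^{-j/2}\tau^c)=O(\tau^{j+c}).$$
This is $O(\tau)$ unless $j=c=0$. In that case $S=S'$, we have $\Sigma_\pi=O(1)$, and the two coefficients are $1$ and $1+O(\rho)$. Hence
$$\mathbb E_RB_F-(\mathbb E_RA_F)^2=O(\rho).\tag{8}$$

Combining (7), (8) and the bound on bad sets gives
$$\mathbb E\Big[\sum_{F\in\mathcal F_K}(Z_F(X')-z_F)^2\ \Big|\ R\text{ good}\Big]=O(\Lambda^2\rho).$$
Some rectangle therefore makes every error $O(\Lambda n^{-\delta/4})$. For large $n$, this is at most $\Lambda n^{-\delta/5}$. ∎

### B.3 Proof of Theorem 3.4

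We may assume $k\ge4$. Put $T=\lceil5/(2\delta)\rceil$ and $K_{T+1}=k$. For $t=T,\dots,0$, let $K_t$ be the number $K'$ that Lemma B.4 supplies for $K_{t+1}$. Take $K=2K_0$.

**A starting matrix.** Every component of an even bipartite graph has at least four vertices, so $\operatorname{rk}H\ge3c(H)$. For even $H$ with at most $K$ edges, (3) gives
$$|\mathbb EZ_H|=O(n^{(1/2-3\delta)c(H)}).$$
For $F\in\mathcal F_{K_0}$, the square $Z_F^2$ equals $2Z_{F+F}$ plus a sum over connected patterns. By Lemma B.2, each of these is $O(n^{-c(H)/2})Z_H$ for some $H$. Thus
$$\mathbb EZ_F^2=O(n^{1-6\delta}+1)=o(n^{1-2\delta}).$$
Some outcome $X_0$ therefore satisfies $|Z_F(X_0)|\le n^{1/2-\delta}$ for all $F\in\mathcal F_{K_0}$.

**Reaching any fixed target.** Apply Lemma B.4 with target zero $T$ times. After $t$ steps, the counts in $\mathcal F_{K_t}$ are bounded by $\max(1,n^{1/2-\delta-t\delta/5})$. After $T$ steps they are bounded by 1.

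For any fixed $z\in\mathbb R^{\mathcal F_k}$, one more application gives a matrix $X_z$ with $Z_F(X_z)\to z_F$ for all $F\in\mathcal F_k$. By Lemma B.3,
$$\big(Z_H(X_z)\big)_H\ \longrightarrow\ \mathbf h(z):=\big(h_H(z)\big)_H,$$
where $H$ ranges over the nonempty even shapes with at most $k$ edges.

**Exactness.** The origin lies in the interior of the convex hull of the image of $\mathbf h$. Otherwise, some nontrivial linear combination of the $h_H$ would be nonnegative everywhere. It has mean zero under independent $z_F\sim\mathcal N(0,s_F)$, so it would vanish identically. This contradicts the linear independence of the $h_H$.

We can therefore choose points $z^1,\dots,z^M$, depending only on $k$, such that the origin is interior to the convex hull of $\mathbf h(z^1),\dots,\mathbf h(z^M)$. This property survives small perturbations of these vectors. For large $n$, there are thus probabilities $w_a$ with
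$$\sum_aw_aZ_H(X_{z^a})=0\quad\text{for every such }H.$$
Set $X_a=X_{z^a}$ and apply Lemma B.1. ∎

## C Proofs of the Upper Bounds and Moment Equivalence

### C.1 Proof of Theorem 3.2

Take $\delta<1/2$, and let $q$ be the power of two in $[n^{1/2+\delta},2n^{1/2+\delta})$. By Proposition 3.3, both base matrices satisfy (3). By Proposition 3.5, their costs are $n^{(\omega+2)/4+O(\delta)}$ and $n^{3/2+O(\delta)}$, the second without cancellation.

Suppose $X$ has a circuit with $s$ gates, and $X'$ is obtained by negating $Q\times R$. Run the circuit once on the inputs in $R$ and once on the others, deleting gates that have a zero operand. Subtract the first result from the second in the rows of $Q$, and add the results in the other rows. This applies $X'$ with at most $2s+n$ gates and preserves cancellation-freeness.

The repair therefore costs a factor $2^{O(1/\delta)}$. Rescaling $\delta$ proves the theorem for large $n$. For the remaining finitely many $n$, use independent signs. ∎

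### C.2 Proof of Proposition 3.6

The only nonempty even bipartite graphs with at most seven edges are the cycles $C_4$ and $C_6$. Expanding traces over closed walks gives, for every sign matrix $X$,
$$\operatorname{tr}(XX^\top)^2=n^2(2n-1)+\alpha Z_{C_4},$$
$$\operatorname{tr}(XX^\top)^3=n^2(5n^2-6n+2)+\alpha'Z_{C_4}+\alpha''Z_{C_6},$$
where the coefficients depend only on $n$ and $\alpha,\alpha''>0$.

The constant terms are the expectations under independent signs. To compute them, write $XX^\top=nI+B$ and use
$$\operatorname{tr}B=0,\qquad \mathbb E\operatorname{tr}B^2=n^2(n-1),\qquad \mathbb E\operatorname{tr}B^3=n^2(n-1)(n-2).$$

For $X=H_{n/d}\otimes J_d$, the two traces are $n^3d$ and $n^4d^2$. The stated probabilities give
$$\mathbb Ed=2-\frac1n,\qquad\mathbb Ed^2=5-\frac6n+\frac2{n^2}.$$
Hence $\mathbb EZ_{C_4}=\mathbb EZ_{C_6}=0$, and Lemma B.1 applies.

The circuit adds the inputs in groups of $d$ and then transforms the sums. It has $n-n/d+(n/d)\log_2(n/d)\le n\log_2n$ gates. ∎

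### C.3 Proof of Proposition 3.7

Under both distributions, polynomials of total degree at most $k$ in the probes have the same expectation.

In the Taylor expansions of $g$ and $\sigma^2/\epsilon^2$, the coefficient of $\epsilon^j$ has degree at most $j+2$ in the probes. In $\Pi$ it has degree at most $j+2p$. The expected coefficients therefore agree for $j\le k-2p$. The remainder is uniform because the probes take finitely many values. This proves part 1.

If $L$ has degree $r\ge1$, each factor of $\Pi$ has degree at most $2r$, which proves part 2. ∎

## D Proof of Theorem 3.8

**Part 1.** Four-wise independence gives $\mathbb E\operatorname{tr}(UU^\top)^2=2n^3-n^2$. With probability at least $1/2$, this trace is at most $4n^3$. The eigenvalues of $UU^\top$ then have mean $n$ and mean square at most $4n^2$. By the Paley–Zygmund inequality, at least $r=\lceil n/16\rceil$ of them are at least $n/2$.

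By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $U$ sum to at least $(n/2)^r$. There are at most $4^n$ such minors, so one has absolute value at least $2^{-n}(n/2)^{r/2}$.

Consider the coefficient matrix of all inputs and gates of a circuit. Its largest minor in absolute value starts at 1. By multilinearity, it at most doubles with each gate [14]. Since $D\ge1$, a circuit applying $U$ has at least $\frac r2\log_2(n/2)-n$ gates. Together with the trivial bound $n-1$, this is $\Omega(n\log n)$.

**Part 2.** Put $A=2t\,n^{1/2+1/t}$. We first bound the rank-one submatrices of $U$, and then charge entries to wires.

For a set $T$ of rows, let $\Gamma_T=\sum_j\prod_{i\in T}U_{ij}$. If $1\le|T|\le t$, then $\Gamma_T^{t^2}$ has degree at most $t^3\le k$. Its expectation is therefore the corresponding moment of a sum of $n$ independent signs, which is at most $(t\sqrt n)^{t^2}$. Markov's inequality gives
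$$\Pr(|\Gamma_T|>A)\le2^{-t^2}n^{-t}.$$
There are at most $n^t$ such sets. So with probability at least $1/2$, all of them satisfy $|\Gamma_T|\le A$. Fix such an outcome.

Suppose that $U$ has a rank-one submatrix with a set $I$ of $r$ rows and with $s$ columns. Its columns equal $\pm\xi$ for a sign vector $\xi$. Since $t$ is even,
$$s\,r^t\le\sum_{j=1}^n\Big(\sum_{i\in I}\xi_iU_{ij}\Big)^t\le n(tr)^{t/2}+Ar^t.$$
For the last inequality, expand over $t$-tuples of rows. At most $(tr)^{t/2}$ tuples have all multiplicities even, and each contributes $n$. Every other tuple contributes some $\pm\Gamma_T$ with $1\le|T|\le t$. Since $A>\sqrt n$, it follows that
$$s>2A\quad\Longrightarrow\quad r\le t\,n^{1/t}.\tag{9}$$

If $2A\ge n$, the claimed bound is at most $n-1$, and a single output already needs $n-1$ gates. So assume $2A<n$.

A cancellation-free circuit has at most one path between any two nodes. Each $U_{ij}$ is the product of the signs along the path from input $j$ to output $i$. Consequently, the support of a gate and the outputs reachable from it form a rank-one submatrix of $U$.

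On the path from $j$ to $i$, find the first gate whose support has more than $2A$ elements. Charge the entry $ij$ to the wire by which the path enters that gate. At most $2A$ inputs feed this wire. By (9), it reaches at most $t\,n^{1/t}$ outputs.

Each gate has two incoming wires, and all $n^2$ entries are charged. The number of gates is therefore at least
$$\frac{n^2}{4A\,t\,n^{1/t}}=\frac{n^{3/2-2/t}}{8t^2}.\qquad∎$$
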